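\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sL}{\mathsf L}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sB}{\mathsf B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\title{Stable Velocity--Pressure Splitting of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting schemes for incompressible flow replace the coupled velocity--pressure problem of each time step by scalar elliptic problems. On general domains with no-slip walls, stability together with full accuracy has been proved only up to order four, and for orders two to four only when the boundary is smooth. We construct a splitting scheme of every order $k$ on every bounded Lipschitz domain. A step costs one Dirichlet problem per velocity component and one Neumann problem. For the Stokes equations the scheme is stable for every step size, uniformly in time. For regular solutions of the Navier--Stokes equations, both velocity and pressure converge with order $k$. The coefficients depend on the domain through one number, and we show that dependence on the domain is unavoidable for schemes of this form when $k\ge3$. The pressure predictor is built from a filter recently used for learning in games.
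\end{abstract}

\section{Introduction}

Splitting methods go back to Chorin \cite{Cho} and Temam \cite{Tem} and are a standard way to advance the incompressible Navier--Stokes equations in time. A step guesses the pressure, solves a scalar elliptic problem for each velocity component, and updates the pressure through a Neumann problem. No saddle-point system is formed.

The accuracy of such a method is limited by the guess. Polynomial extrapolation of order $k$ is accurate on smooth data, but it multiplies an alternating sequence by $2^k-1$ in modulus. At a no-slip wall the pressure gradient is as stiff as the viscous term, so this amplification is not a lower-order effect.

Progress on the order has been slow. For the velocity gradient and the pressure, the original projection method has order $1/2$ and its incremental version has order one; see the survey \cite{GMS}. The rotational version has order $3/2$ \cite{GS04}. Shen \cite{She} found that a natural third-order projection method is unstable. The consistent splitting schemes of Guermond and Shen \cite{GS03} and Johnston and Liu \cite{JL} have any desired formal order, but their stability on general domains was proved only at order one. The stability of higher-order pressure extrapolation is among the questions left open in \cite{GMS}.

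Liu, Liu and Pego \cite{LLP} later showed that, on $C^3$ domains, viscosity strictly dominates the pressure gradient. Using this estimate and shifted backward differentiation formulas (BDF), Huang and Shen proved stability and convergence on a fixed time interval for a scheme of order two \cite{HS23}, and then for orders three and four \cite{HS25}. To our knowledge these are the best results for general domains. This route does not extend to polygons, because strict domination can fail at corners \cite{CP}.

Two other lines of work reach high order in different settings. Seibold, Shirokoff and Zhou \cite{SSZ} treat periodic channels with an implicit--explicit family of order at most five. Guermond and Minev \cite{GM} use artificial compressibility with several solves per step. Table~\ref{tab} collects the comparable results. They leave the following problem.
\begin{quote}\itshape
Is there an unconditionally stable splitting scheme of every order, with one velocity solve and one pressure solve per step, even when the domain has corners?
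\end{quote}
We prove that there is.

\begin{table}[t]
\centering\small
\caption{Proved orders for the velocity gradient and the pressure, for regular solutions with no-slip walls.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Order & Main technique\\
\midrule
Projection \cite{Cho,Tem,GMS} & $1/2$ & Energy estimates\\
Incremental projection \cite{GMS} & $1$ & Energy estimates\\
Consistent splitting \cite{GS03,LLP} & $1$ & Energy and commutator estimates\\
Rotational projection \cite{GS04} & $3/2$ & Energy estimates for increments\\
Shifted BDF splitting \cite{HS23,HS25} & $2,3,4$ & Commutator estimate ($C^3$ boundary)\\
\textbf{This paper} & every $k$ & Filtered prediction (Lipschitz boundary)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{theorem}[informal]
For every bounded Lipschitz domain in two or three dimensions and every $k\ge1$, there is a $k$-step splitting scheme with one velocity solve and one pressure solve per step that has the following properties. For the Stokes equations it is stable, with a constant independent of the step size $\tau$ and of the number of steps. For regular Navier--Stokes solutions, its velocity and pressure errors are $O(\tau^k)$.
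\end{theorem}

The starting point is an idea of Liu, Farina and Ozdaglar \cite{LFO}; see also \cite{ALM}. In their setting, uncoupled players in a game predict their next payoffs to high order, and the obstacle is again the factor $2^k$. With $\sL$ the one-step delay, they replace the prediction error $(I-\sL)^k$ by $\delta^k$, where
\[
 \delta=\frac{I-\sL}{I-\rho\sL},\qquad 1-\rho\asymp\frac1k .
\]
Each factor has gain $1+O(1/k)$, so the product keeps its zero of order $k$ and has bounded gain. The predictor $I-\delta^k$ also occurs, for $k\le5$, in the implicit--explicit methods of Rosales, Seibold, Shirokoff and Zhou \cite{RSSZ}.

For the pressure we need gain close to one, which $I-\delta^k$ does not have at high order for any $\rho$. We get it by applying the same construction a second time, with $\delta^k$ in the role of the delay:
\[
 \sE=\frac{I-\delta^k}{I-\rho^k\delta^k}.
\]
This predictor has order $k$ and gain at most $\rho^{-k/2}$. Expanding the time derivative in powers of $\delta$ likewise gives a formula of order $k$ that is uniformly close to backward Euler. We then show that consistent splitting is stable for any predictor and derivative with these two properties. That argument uses only a right inverse of the divergence, so it allows corners.

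The analysis of multistep methods by Parseval's identity is classical; see \cite{ACM}. So is the existence of nearly $A$-stable formulas of every order \cite{GrS}. Our frequency-dependent norms come from the theory of the Cahouet--Chabard preconditioner \cite{CC,MSW}.

The price of stability is a large error constant (Remark~\ref{rem:const}). We prove that there is no order barrier, and make no claim of practical efficiency for our parameter values.

\section{Preliminaries}

Sequences are indexed by $n\ge0$ and extended by zero to $n<0$. The step size is $\tau>0$, and $t_n\coloneqq n\tau$. Let $(\sL x)^{(n)}\coloneqq x^{(n-1)}$ and $\sD\coloneqq I-\sL$. We identify a filter $\mathsf K=\sum_{j\ge0}c_j\sL^j$ with its symbol $\mathsf K(z)=\sum_jc_jz^j$. If the symbol is holomorphic near the closed unit disc, its \emph{gain} is $\max_{|z|\le1}|\mathsf K(z)|$. We set $\arg0\coloneqq0$.

\subsection{Incompressible flow and the divergence}

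Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$. Write $(\cdot,\cdot)$ and $\nm\cdot=\nm\cdot_0$ for the $L^2$ inner product and norm, and $\nm\cdot_\ell$ for the $H^\ell$ norm. Let $V$ be the space of $H^1_0$ vector fields and $M$ the space of $L^2$ functions with mean zero. The dual $V'$ has the norm $\nm F_{-1}\coloneqq\sup_{v\in V}|\langle F,v\rangle|/\nm{\nabla v}$. For a viscosity $\nu>0$, the Navier--Stokes equations are
\begin{equation}\label{eq:ns}
 \partial_tU-\nu\Delta U+\nabla P=f-\cN(U),\qquad \dv U=0,\qquad U(t)\in V,\quad P(t)\in M,
\end{equation}
where $\cN(u)\coloneqq(u\cdot\nabla)u$. The Stokes equations are obtained by dropping $\cN$.

For an $L^2$ vector field $w$ and for $g\in M$, define $\cQ w,\cG g\in M\cap H^1$ by the Neumann problems
\[
 (\nabla\cQ w,\nabla\phi)=(w,\nabla\phi),\qquad
 (\nabla\cG g,\nabla\phi)=(g,\phi)\qquad(\phi\in H^1).
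\]
Thus $\nabla\cQ$ is the orthogonal projection onto gradients. Set $|g|_*\coloneqq\nm{\nabla\cG g}$, so that $(\cG g,g)=|g|_*^2$ and $|(g,\phi)|\le|g|_*\nm{\nabla\phi}$. For $v\in V$, integration by parts gives $\cQ v=-\cG\dv v$ and $\nm{\nabla v}^2=\nm{\dv v}^2+\nm{\operatorname{curl}v}^2$. Hence
\begin{equation}\label{eq:div}
 \nm{\dv v}\le\nm{\nabla v},\qquad |\dv v|_*\le\nm v .
\end{equation}

Apart from standard Sobolev and elliptic estimates, we use two published results. The first expresses that Bogovski\u\i's operator is bounded both from $M$ to $V$ and from $(H^1)'$ to $L^2$.

\begin{lemma}[{\cite{GHH}; see also \cite[Section III.3]{Gal}}]\label{lem:bog}
There is $\kappa\ge1$, depending only on $\Omega$, such that every $g\in M$ equals $\dv v$ for some $v\in V$ with
$\nm{\nabla v}\le\kappa\nm g$ and $\nm v\le\kappa|g|_*$.
\end{lemma}

The second is needed only to obtain stronger norms on smooth domains.

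\begin{lemma}[\cite{LLP}]\label{lem:llp}
If $\partial\Omega$ is $C^3$, then for every $\lambda>1/2$ there is $C$ such that
\[
 \nm{\nabla\cQ(\Delta v-\nabla\dv v)}^2\le\lambda\nm{\Delta v}^2+C\nm{\nabla v}^2\qquad(v\in V\cap H^2).
\]
\end{lemma}

\section{Filtered consistent splitting}

\subsection{The predictor and the derivative}

Fix an order $k\ge1$ and any $\kappa$ for which Lemma~\ref{lem:bog} holds. Set
\begin{equation}\label{eq:par}
 \eps\coloneqq\frac1{16\kappa^2},\qquad
 \rho\coloneqq\exp\Bigl(-\frac{\eps^2}{4k}\Bigr),\qquad
 \sigma\coloneqq\rho^k,\qquad
 \delta(z)\coloneqq\frac{1-z}{1-\rho z}.
\end{equation}
Let $b_0\coloneqq1$ and $b_j\coloneqq\frac1{j(j+1)}\sum_{i=1}^j(1-\rho^i)$ for $j\ge1$. The predictor $\sE$ and the derivative filter $\sB$ are
\[
 \sE(z)\coloneqq\frac{1-\delta(z)^k}{1-\sigma\delta(z)^k},\qquad
 \sB(z)\coloneqq(1-z)\sum_{j=0}^{k-1}b_j\delta(z)^j .
\]
Clearing denominators gives $\sE=\xi/\zeta$ and $\sB=\alpha/\beta$, with the polynomials
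\begin{align*}
 \xi(z)&\coloneqq(1-\rho z)^k-(1-z)^k, &
 \zeta(z)&\coloneqq(1-\rho z)^k-\sigma(1-z)^k,\\
 \alpha(z)&\coloneqq\sum_{j=0}^{k-1}b_j(1-z)^{j+1}(1-\rho z)^{k-1-j}, &
 \beta(z)&\coloneqq(1-\rho z)^{k-1}.
\end{align*}
All four have degree at most $k$.

\begin{lemma}\label{lem:filter}
The polynomials $\zeta$ and $\beta$ have no zeros in the closed unit disc. For $|z|\le1$,
\begin{equation}\label{eq:gain}
 |\sE(z)|^2\le1+\frac{\eps^2}2,\qquad
 |\arg\sB(z)|\le\frac\pi2+\frac\eps8,\qquad
 \frac{|1-z|}2\le|\sB(z)|\le4 .
\end{equation}
Both filters have order $k$, in the sense that
\begin{equation}\label{eq:order}
 \zeta(z)-\xi(z)=(1-\sigma)(1-z)^k,\qquad
 \sB(z)=-\log z+O\bigl((1-z)^{k+1}\bigr)\quad(z\to1).
\end{equation}
\end{lemma}

Appendix~\ref{app:filter} contains the proof.

\begin{remark}
The denominator of $\sE$ is needed for the first bound in \eqref{eq:gain}. For every $\rho\in[0,1)$, the image of the closed unit disc under $\delta$ contains the disc with diameter $[0,1]$. For $k\ge3$ it therefore contains $\cos(\pi/k)e^{i\pi/k}$, and $I-\delta^k$ has gain at least $1+\cos^k(\pi/k)$.
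\end{remark}

\subsection{The scheme}

The unknowns are the velocity $u^{(n)}\in V$, an acceleration $w^{(n)}\in L^2$, a predicted pressure $q^{(n)}\in M$, and the pressure $p^{(n)}\in M$. Starting values are given for $0\le n<k$. For $n\ge k$, the scheme is
\begin{subequations}\label{eq:scheme}
\begin{align}
 (\zeta(\sL)q)^{(n)}&=(\xi(\sL)p)^{(n)},\label{eq:s1}\\
 (\beta(\sL)w)^{(n)}&=\tau^{-1}(\alpha(\sL)u)^{(n)},\label{eq:s2}\\
 w^{(n)}-\nu\Delta u^{(n)}+\nabla q^{(n)}&=f^{(n)}-\bigl((I-\sD^k)\cN(u)\bigr)^{(n)}\quad\text{in }V',\label{eq:s3}\\
 p^{(n)}&=q^{(n)}+\cQ w^{(n)}-\nu\dv u^{(n)}.\label{eq:s4}
\end{align}
\end{subequations}
We have $\xi(0)=0$, $\zeta(0)>0$, $\beta(0)=1$ and $\alpha(0)\ge1$. Step $n$ is therefore carried out as follows.
\begin{enumerate}
\item Compute $q^{(n)}$ from past values by \eqref{eq:s1}.
\item Substitute \eqref{eq:s2} into \eqref{eq:s3}. The convective term involves only past values, so each component of $u^{(n)}$ solves a scalar Dirichlet problem for $\alpha(0)/\tau-\nu\Delta$.
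\item Compute $w^{(n)}$ from \eqref{eq:s2}, and $p^{(n)}$ from \eqref{eq:s4} by one Neumann solve.
\end{enumerate}
Taking $\rho=\sigma=0$ instead of \eqref{eq:par} gives the BDF consistent splitting scheme of \cite{GS03}. For a Stokes flow started from rest, the scheme reads
\begin{equation}\label{eq:rest}
 q=\sE p,\qquad w=\tau^{-1}\sB u,\qquad w-\nu\Delta u+\nabla q=f,\qquad p=q+\cQ w-\nu\dv u .
\end{equation}

\subsection{Main results}

For a last step $m\ge k$ and $\ell\in\{0,1\}$, measure the data by
\[
 \cI_\ell\coloneqq\nm{u^{(0)}}_{\ell+1}^2
 +\tau\sum_{j<k}\Bigl(\frac{\nm{u^{(j)}-u^{(0)}}^2}{\tau^2}+\nm{w^{(j)}}^2+\nm{q^{(j)}}_\ell^2+\nm{p^{(j)}}_\ell^2\Bigr)
 +\tau\sum_{n=k}^m\nm{f^{(n)}}_{\ell-1}^2 .
\]
In the next two theorems, sums and maxima over $n$ range over $k\le n\le m$.

\begin{theorem}[unconditional stability]\label{thm:stab}
Apply \eqref{eq:scheme} to the Stokes equations, with $\dv u^{(0)}=0$. There is $C=C(\Omega,\kappa,\nu,k)$ such that, for every $\tau>0$ and every $m\ge k$,
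\begin{enumerate}
\item[(a)] $\tau\sum_n\nm{u^{(n)}}_1^2\le C\cI_0$;
\item[(b)] $\max_n\nm{u^{(n)}}^2+\tau\sum_n\nm{p^{(n)}}^2\le C\cI_1$;
\item[(c)] if $\partial\Omega$ is $C^3$, then $\max_n\nm{u^{(n)}}_1^2+\tau\sum_n\bigl(\nm{u^{(n)}}_2^2+\nm{p^{(n)}}_1^2\bigr)\le C\cI_1$.
\end{enumerate}
If the starting values vanish, $C$ can be taken independent of $k$.
\end{theorem}

Now let $(U,P)$ solve \eqref{eq:ns} on $[0,T]$. Take $f^{(n)}=f(t_n)$ and write $y^{(n)}\coloneqq u^{(n)}-U(t_n)$. For $\ell\in\{0,1\}$, hypothesis $(\mathrm H_\ell)$ states that
\[
 U\in C^{k+1}([0,T];L^2)\cap C^k([0,T];V\cap H^{\ell+1}),\qquad P\in C^k([0,T];M\cap H^\ell),
\]
and that, for a constant $C_0$ and all $j<k$,
\begin{multline*}
 \tau^{-1}\nm{y^{(j)}}+\nm{y^{(j)}}_{\ell+1}+\nm{w^{(j)}-\partial_tU(t_j)}\\
 +\nm{q^{(j)}-P(t_j)}_\ell+\nm{p^{(j)}-P(t_j)}_\ell\le C_0\tau^{k-1/2}.
\end{multline*}

\begin{theorem}[convergence of order $k$]\label{thm:conv}
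Apply \eqref{eq:scheme} to the Navier--Stokes equations. There are $\tau_0>0$ and $C$, depending only on $\Omega,\kappa,\nu,k,T,C_0$ and the norms of $(U,P)$ in the hypothesis used, such that for $\tau\le\tau_0$ and $t_m\le T$,
\begin{enumerate}
\item[(a)] under $(\mathrm H_0)$, $\ \tau\sum_n\nm{y^{(n)}}_1^2\le C\tau^{2k}$;
\item[(b)] under $(\mathrm H_1)$, $\ \max_n\nm{y^{(n)}}^2+\tau\sum_n\nm{p^{(n)}-P(t_n)}^2\le C\tau^{2k}$;
\item[(c)] under $(\mathrm H_1)$, if $\partial\Omega$ is $C^3$,
\[
 \max_n\nm{y^{(n)}}_1^2+\tau\sum_n\bigl(\nm{y^{(n)}}_2^2+\nm{p^{(n)}-P(t_n)}_1^2\bigr)\le C\tau^{2k}.
\]
\end{enumerate}
\end{theorem}

The filters depend on $\Omega$ through $\kappa$. From order three on, no fixed pair of filters serves all domains.

\begin{proposition}\label{prop:nec}
Let $\sE$ and $\sB$ be any real rational functions, regular at $0$, with $\sE(0)=0$ and $\sB(0)>0$. Suppose $1-\sE$ has a zero of order at least three at $z=1$. Then, on every sufficiently elongated ellipse, there is no constant $C$ such that the solutions of \eqref{eq:rest} satisfy
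$\sum_{n\le m}\nm{u^{(n)}}_1^2\le C\sum_{n\le m}\nm{f^{(n)}}_{-1}^2$ for all $\tau$, $m$ and $f$.
\end{proposition}

Section~\ref{sec:sketch} outlines the argument. The theorems are proved in Appendix~\ref{app:main} and the proposition in Appendix~\ref{app:nec}.

\begin{remark}[large steps with convection]
Replace $\cN(u)$ in \eqref{eq:s3} by the usual cutoff $\min\{1,\Lambda^2/\nm u_1^2\}\,\cN(u)$, whose $V'$ norm is $O(\Lambda^2)$. Treating this term as a force, Theorem~\ref{thm:stab}(a) gives $\tau\sum_n\nm{u^{(n)}}_1^2\le C(\cI_0+\Lambda^4t_m)$ for every $\tau$. If $\Lambda\ge1+\max_t\nm{U(t)}_1$ and $\tau\le\tau_0$, the cutoff is inactive by \eqref{eq:boot} below, and Theorem~\ref{thm:conv} still applies.
\end{remark}

\begin{remark}[error constants]\label{rem:const}
Near $z=1$ we have $1-\sE(z)\sim(1-\sigma)(1-\rho)^{-k}(1-z)^k$. The prediction error is thus governed by the effective step $\tau/(1-\rho)$, which is about $1024\,k\kappa^4\tau$ under \eqref{eq:par}.
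\end{remark}

\section{Proof sketch}\label{sec:sketch}

\subsection{One frequency at a time}

Take generating functions in \eqref{eq:rest} and fix $|z|\le1$. Put $s=\sB(z)/\tau$, $E=\sE(z)$ and $R=1-E$. Eliminating $w$ and $p$ leaves
\[
 su-\nu\Delta u+\nabla q=f,\qquad Rq+E(s\cG+\nu)\dv u=0 .
\]
We need a bound for this system that is uniform in $z$ and $\tau$.

\subsection{Two regimes}

If $|R|\le\eps$, the second equation makes $\dv u$ small compared with $q$. The system is then a small perturbation of the Stokes resolvent problem, and Lemma~\ref{lem:bog} controls it. The argument of $R$ plays no role here. This matters because a zero of high order makes that argument wind.

If $|R|>\eps$, set $g=\dv u$. Testing the equations with $u$ and $g$ and eliminating $q$ gives
\[
 Rs\bigl(\nm u^2-|g|_*^2\bigr)+R\nu\bigl(\nm{\nabla u}^2-\nm g^2\bigr)+s|g|_*^2+\nu\nm g^2=R\langle f,u\rangle .
\]
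By \eqref{eq:div}, the left side is a nonnegative combination of $Rs$, $R$, $s$ and $1$. Since $|1-R|$ exceeds one by very little, $R$ lies strictly inside the right half-plane. The number $s$ leaves that half-plane by a smaller angle. The four numbers therefore lie in a sector of opening less than $\pi$, and the terms cannot cancel.

\subsection{Returning to the time domain}

Parseval's identity turns the uniform bound into Theorem~\ref{thm:stab}. No Gronwall argument is used, so the constant does not grow with time. For Theorem~\ref{thm:conv} we work on a slightly smaller circle. This inserts an exponential weight, which absorbs the convective term.

\appendix

\section{Proofs of Theorems~\ref{thm:stab} and~\ref{thm:conv}}\label{app:main}

In the frequency domain all spaces are complexified, and pairings are linear in the first argument. The bounds \eqref{eq:div} and Lemma~\ref{lem:bog} carry over by treating real and imaginary parts separately. For $s\in\mathbb C$, define norms on $V$ and $M$ by
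\[
 \nm v_{V_s}^2\coloneqq|s|\nm v^2+\nu\nm{\nabla v}^2,\qquad
 \nm g_{M_s}^2\coloneqq|s|\,|g|_*^2+\nu\nm g^2 .
\]
For $F\in V'$ and $h\in M$, the dual norms are
\[
 \nm F_{V_s'}\coloneqq\sup_{v\in V}\frac{|\langle F,v\rangle|}{\nm v_{V_s}},\qquad
 \nm h_{M_s'}\coloneqq\sup_{g\in M}\frac{|(h,g)|}{\nm g_{M_s}} .
\]
The definitions give
\begin{align}
 \nm F_{V_s'}&\le\nu^{-1/2}\nm F_{-1}, & \nm h_{M_s'}&\le\nu^{-1/2}\nm h,\label{eq:dual1}\\
 |s|^{1/2}\nm F_{V_s'}&\le\nm F, & |s|^{1/2}\nm h_{M_s'}&\le\nm{\nabla h},\label{eq:dual2}
\end{align}
where the second line applies to $F\in L^2$ and $h\in M\cap H^1$.

\begin{lemma}\label{lem:freq}
Let $s,E\in\mathbb C$ satisfy $|\arg s|\le\pi/2+\eps/8$ and $|E|^2\le1+\eps^2/2$. If $u\in V$ and $q\in M$ solve
\begin{equation}\label{eq:freq}
 su-\nu\Delta u+\nabla q=F,\qquad(1-E)q+E(s\cG+\nu)\dv u=h,
\end{equation}
then
\[
 \nm u_{V_s}\le96\eps^{-2}\bigl(\nm F_{V_s'}+\nm h_{M_s'}\bigr),\qquad
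 \nm q_{M_s'}\le\kappa\bigl(\nm u_{V_s}+\nm F_{V_s'}\bigr).
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:freq}.

\subsection{The linear estimate}

For a last step $m$, an index $\ell\in\{-1,0,1,2\}$ and a rate $\gamma\ge0$, set
\[
 \tn x_{\ell,\gamma}^2\coloneqq\tau\sum_{n=0}^me^{-2\gamma t_n}\nm{x^{(n)}}_\ell^2,\qquad \tn x_\ell\coloneqq\tn x_{\ell,0}.
\]
By causality and Parseval's identity on $|z|=e^{-\gamma\tau}$, a filter increases each of these norms by a factor of at most its gain.

\begin{proposition}\label{prop:lin}
Suppose that, for $0\le n\le m$,
\begin{equation}\label{eq:lin}
 q=\sE p+h,\qquad w=\tau^{-1}\sB u+d,\qquad w-\nu\Delta u+\nabla q=F,\qquad p=q+\cQ w-\nu\dv u,
\end{equation}
where $u$ takes values in $V$, $F$ in $V'$, $d$ in $L^2$, and $q,p,h$ in $M$. There is $C=C(\Omega,\kappa,\nu)$ such that the following hold.
\begin{enumerate}
\item[(a)] For $0\le\gamma\le1/\tau$,
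\[
 \gamma^{1/2}\tn u_{0,\gamma}+\tn u_{1,\gamma}\le C\bigl(\tn F_{-1,\gamma}+\tn d_{0,\gamma}+\tn h_{0,\gamma}\bigr).
\]
\item[(b)] For every decomposition $F=F_0+F_1$,
\begin{multline*}
 \max_{n\le m}\nm{u^{(n)}}+\tn u_1+\tn{\tau^{-1}\sD u}_0+\tn w_0+\tn p_0\\
 \le C\bigl(\tn{F_0}_0+(1+\tau^{-1/2})\tn{F_1}_{-1}+\tn d_0+\tn h_1\bigr).
\end{multline*}
\item[(c)] If $\partial\Omega$ is $C^3$, then
\[
 \max_{n\le m}\nm{u^{(n)}}_1+\tn u_2+\tn p_1\le C\bigl(\tn F_0+\tn d_0+\tn h_1\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $(w,p,F,h)$ by $(w-d,\ p-\cQ d,\ F-d,\ h+\sE\cQ d)$. This gives \eqref{eq:lin} with $d=0$. Since $\nm{\nabla\cQ d}\le\nm d$ and $\sE$ has gain at most $7/6$, it suffices to treat that case. Set $F$ and $h$ to zero after step $m$, and write $\tilde x(z)\coloneqq\sum_nx^{(n)}z^n$.

\emph{Generating functions.}
Let $\mathcal T(z)\colon V\times M\to V'\times M$ be the operator $(u,q)\mapsto(F,h)$ of \eqref{eq:freq}, with $s=\sB(z)/\tau$ and $E=\sE(z)$. By Lemma~\ref{lem:filter}, it is holomorphic near the closed unit disc, and Lemma~\ref{lem:freq} applies on that disc. For fixed $\tau$ we have $|s|\le4/\tau$, so the $s$-dependent norms are uniformly equivalent to the standard ones. Hence $\mathcal T(z)$ is bounded below, uniformly for $|z|\le1$.

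At $z=0$ we have $E=0$ and $s>0$, so $\mathcal T(0)$ is invertible by the Lax--Milgram lemma. By the method of continuity, $\mathcal T(z)$ is invertible for all $|z|\le1$. Its inverse is then holomorphic near the closed disc.

Take the Taylor coefficients of $\mathcal T(z)^{-1}(\tilde F(z),\tilde h(z))$ as $(u,q)$, and define $w$ and $p$ by the second and fourth equations of \eqref{eq:lin}. Since $\cQ v=-\cG\dv v$ on $V$, these sequences solve \eqref{eq:lin} for all $n$. That system has a unique solution, computed step by step, so they agree with the given sequences up to step $m$. Therefore
\begin{equation}\label{eq:pointwise}
 \nm{\tilde u(z)}_{V_s}\le96\eps^{-2}\bigl(\nm{\tilde F(z)}_{V_s'}+\nm{\tilde h(z)}_{M_s'}\bigr)\qquad(|z|\le1).
\end{equation}

\emph{Part (a).}
On $|z|=e^{-\gamma\tau}$, \eqref{eq:gain} gives $|s|\ge(1-e^{-\gamma\tau})/(2\tau)\ge\gamma/4$. Insert \eqref{eq:dual1} into \eqref{eq:pointwise}, square, and integrate over this circle. Parseval's identity and Poincar\'e's inequality give the claim.

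\emph{Part (b).}
Multiply \eqref{eq:pointwise} by $|s|^{1/2}$. Using \eqref{eq:dual2} for $F_0$ and $h$, and \eqref{eq:dual1} for $F_1$, we obtain
\[
 |s|\nm{\tilde u}\le C\bigl(\nm{\tilde F_0}+\tau^{-1/2}\nm{\tilde F_1}_{-1}+\nm{\nabla\tilde h}\bigr).
\]
Since $\tilde w=s\tilde u$ and $|1-z|/\tau\le2|s|$, Parseval's identity on $|z|=1$ bounds $\tn w_0$ and $\tn{\tau^{-1}\sD u}_0$. Part (a) with $\gamma=0$ bounds $\tn u_1$. Summing the inequalities $\nm{u^{(n)}}^2-\nm{u^{(n-1)}}^2\le2(u^{(n)},(\sD u)^{(n)})$ gives
\[
 \max_{n\le m}\nm{u^{(n)}}^2\le2\tn u_0\tn{\tau^{-1}\sD u}_0 .
\]
Lemma~\ref{lem:bog} gives $\nm q\le\kappa\nm{\nabla q}_{-1}=\kappa\nm{F-w+\nu\Delta u}_{-1}$ at each step. The last equation of \eqref{eq:lin} then bounds $\tn p_0$.

\emph{Part (c).}
Assume the right side is finite. By induction and elliptic regularity, $u^{(n)}\in H^2$ and $q^{(n)},p^{(n)}\in H^1$. The projection $\nabla\cQ$ fixes gradients, so the last two equations of \eqref{eq:lin} give
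\[
 \nabla p=\nabla\cQ(\nabla q+w-\nu\nabla\dv u)=\nabla\cQ F+\nu\nabla\cQ(\Delta u-\nabla\dv u).
\]
Lemma~\ref{lem:llp} with $\lambda=9/16$ yields
\[
 \tn{\nabla p}_0\le\tfrac34\nu\tn{\Delta u}_0+\tn F_0+C\tn u_1 .
\]
The gain bound gives $\tn{\nabla q}_0\le\frac76\tn{\nabla p}_0+\tn h_1$. By the momentum equation,
\[
 \nu\tn{\Delta u}_0\le\tn w_0+\tn F_0+\tn{\nabla q}_0
 \le\tfrac78\nu\tn{\Delta u}_0+C\bigl(\tn w_0+\tn F_0+\tn u_1+\tn h_1\bigr).
\]
Absorb the first term and apply (b) with $F_1=0$. This bounds $\tn{\Delta u}_0$, and hence $\tn u_2$ and $\tn p_1$. Summation as in (b) gives $\max_{n\le m}\nm{\nabla u^{(n)}}^2\le2\tn{\Delta u}_0\tn{\tau^{-1}\sD u}_0$.
\end{proof}

\subsection{Subtracting a reference flow}

\begin{lemma}\label{lem:ref}
Let $(u,w,q,p)$ solve \eqref{eq:scheme}. Let $u_*,w_*,p_*$ be sequences in $V,L^2,M$ with $\dv u_*=0$ and $\cQ w_*=0$. Define
\[
 (\bar u,\bar w,\bar q,\bar p)\coloneqq(u-u_*,\ w-w_*,\ q-p_*,\ p-p_*)\quad\text{for }n\ge k,
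\]
and set these sequences to zero for $n<k$. They solve \eqref{eq:lin} with $F^{(n)}=0$ for $n<k$,
\[
 F=f-(I-\sD^k)\cN(u)-(w_*-\nu\Delta u_*+\nabla p_*)\quad\text{for }n\ge k,
\]
and with defects that satisfy, for $\ell\in\{0,1\}$ and some $C=C(k,\kappa)$,
\begin{align*}
 \tn d_0^2&\le C\tau\sum_{j<k}\Bigl(\frac{\nm{(u-u_*)^{(j)}}^2}{\tau^2}+\nm{(w-w_*)^{(j)}}^2\Bigr)
 +C\tau\sum_{n=k}^m\nm{(\tau^{-1}\alpha(\sL)u_*-\beta(\sL)w_*)^{(n)}}^2,\\
 \tn h_\ell^2&\le C\tau\sum_{j<k}\Bigl(\nm{(q-p_*)^{(j)}}_\ell^2+\nm{(p-p_*)^{(j)}}_\ell^2\Bigr)
 +C\tau\sum_{n=k}^m\nm{(\sD^kp_*)^{(n)}}_\ell^2 .
\end{align*}
\end{lemma}

\begin{proof}
The last two equations of \eqref{eq:lin} are trivial for $n<k$. For $n\ge k$ they follow from \eqref{eq:s3} and \eqref{eq:s4} by subtraction. Put
\[
 d_0\coloneqq\beta(\sL)\bar w-\tau^{-1}\alpha(\sL)\bar u,\qquad h_0\coloneqq\zeta(\sL)\bar q-\xi(\sL)\bar p .
\]
The first two equations hold with $h=\zeta(\sL)^{-1}h_0$ and $d=\beta(\sL)^{-1}d_0$. Both inverse filters have finite gain by Lemma~\ref{lem:filter}, so it suffices to bound $d_0$ and $h_0$.

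They vanish for $n<k$. For $n\ge2k$, \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:order} give
\[
 d_0=\tau^{-1}\alpha(\sL)u_*-\beta(\sL)w_*,\qquad h_0=-(1-\sigma)\sD^kp_* .
\]
For $k\le n<2k$, the same formulas hold up to the terms with index $j<k$ that were set to zero. In $d_0$ these are fixed multiples of $\tau^{-1}(u-u_*)^{(j)}$ and $(w-w_*)^{(j)}$. In $h_0$ they are fixed multiples of $(q-p_*)^{(j)}$ and $(p-p_*)^{(j)}$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Use Lemma~\ref{lem:ref} without the convective term, with $u_*^{(n)}=e^{-t_n}u^{(0)}$, $w_*=0$ and $p_*=0$. Then $F^{(n)}=f^{(n)}+\nu e^{-t_n}\Delta u^{(0)}$ for $n\ge k$. Since $\tau\sum_{n\ge1}e^{-2t_n}\le1/2$, we get $\tn F_{\ell-1}^2\le C\cI_\ell$. The lemma also gives $\tn h_\ell^2\le C\cI_\ell$.

Set $\omega\coloneqq(1-e^{-\tau})/\tau$. The polynomial $\alpha$ is divisible by $1-z$, so for $n\ge k$,
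\[
 \nm{\tau^{-1}(\alpha(\sL)u_*)^{(n)}}\le C\omega e^{-t_{n-k}}\nm{u^{(0)}}.
\]
For $j<k$ we have $\tau^{-1}\nm{(u-u_*)^{(j)}}\le\tau^{-1}\nm{u^{(j)}-u^{(0)}}+k\omega\nm{u^{(0)}}$. For every $\tau>0$,
\[
 \tau\omega^2\le\tau\omega^2\sum_{n\ge0}e^{-2t_n}=\frac{\omega}{1+e^{-\tau}}\le1 .
\]
Hence $\tn d_0^2\le C\cI_0$.

Proposition~\ref{prop:lin}, with $\gamma=0$ and $F_1=0$, now gives the three bounds for $(\bar u,\bar p)$. Adding back $u_*$ costs at most $C\nm{u^{(0)}}_1^2$ in (a) and $C\nm{u^{(0)}}_2^2$ in (b) and (c). If the starting values vanish, then $u_*=d=h=0$. Only the constant of Proposition~\ref{prop:lin} remains, and it does not depend on $k$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Assume $\tau\le1$. Use Lemma~\ref{lem:ref} with $(u_*,w_*,p_*)^{(n)}=(U,\partial_tU,P)(t_n)$. This is allowed because differentiating $(U,\nabla\phi)=0$ in time gives $\cQ\partial_tU=0$. Note that $\bar u^{(n)}=y^{(n)}$ for $n\ge k$.

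\emph{Consistency.}
By \eqref{eq:order}, $\alpha(e^{-x})-x\beta(e^{-x})=O(x^{k+1})$. Thus, for $n\ge k$, the expression $\tau^{-1}\alpha(\sL)U-\beta(\sL)\partial_tU$ vanishes whenever $U$ is a polynomial of degree at most $k$ in time. Taylor's formula and $(\mathrm H_\ell)$ give
\begin{equation}\label{eq:defect}
 \tn d_0+\tn h_\ell\le C\tau^k .
\end{equation}
Put $Ay\coloneqq(U\cdot\nabla)y+(y\cdot\nabla)U$, so that $\cN(u)-\cN(U)=Ay+\cN(y)$. By \eqref{eq:ns}, for $n\ge k$,
\begin{equation}\label{eq:force}
 F=\sD^k\cN(U)-(I-\sD^k)Ay-(I-\sD^k)\cN(y).
\end{equation}
Sobolev embedding and $(\mathrm H_\ell)$ imply $\cN(U)\in C^k([0,T];H^{\ell-1})$. The first term is therefore $O(\tau^k)$ in $H^{\ell-1}$. The other two terms involve only $y^{(n-k)},\dots,y^{(n-1)}$.

\emph{Part (a).}
Since $\dv U=0$, we have $\langle(U\cdot\nabla)y,v\rangle=-\langle(U\cdot\nabla)v,y\rangle$ for $v\in V$. H\"older's inequality and $H^1\subset L^6$ then give
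\begin{equation}\label{eq:conv}
 \nm{Ay}_{-1}\le C\nm y_{L^3}\le C\nm y^{1/2}\nm y_1^{1/2},\qquad \nm{\cN(y)}_{-1}\le C\nm y_1^2 .
\end{equation}
We show by induction that
\begin{equation}\label{eq:boot}
 \nm{y^{(n)}}_1\le\tau^{1/4}\qquad(t_n\le T).
\end{equation}
For $n<k$ and small $\tau$, this follows from $(\mathrm H_0)$. Suppose it holds for all $n<m$. For $1\le\gamma\le1/\tau$, put $X\coloneqq\gamma^{1/2}\tn{\bar u}_{0,\gamma}+\tn{\bar u}_{1,\gamma}$. We have
\[
 \nm y^{1/2}\nm y_1^{1/2}\le\gamma^{-1/4}\bigl(\gamma^{1/2}\nm y+\nm y_1\bigr).
\]
The starting errors contribute at most $C\tau^{1/2}\max_{j<k}\nm{y^{(j)}}_1\le C\tau^k$ to $\tn F_{-1,\gamma}$. Proposition~\ref{prop:lin}(a) and \eqref{eq:defect}--\eqref{eq:conv} therefore give
\[
 X\le C_1\tau^k+C_1\bigl(\gamma^{-1/4}+\tau^{1/4}\bigr)X,
\]
where $C_1\ge1$ is independent of $\gamma$, $\tau$ and $m$.

Fix $\gamma=(4C_1)^4$ and require $\tau\le1/\gamma$. Then $X\le2C_1\tau^k$, so $\tn{\bar u}_1\le2C_1e^{\gamma T}\tau^k$. In particular,
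\[
 \nm{y^{(m)}}_1\le2C_1e^{\gamma T}\tau^{k-1/2}.
\]
This is at most $\tau^{1/4}$ once $\tau_0$ is small, independently of $m$. The induction is complete and (a) follows. We have also shown that $\max_{0\le n\le m}\nm{y^{(n)}}_1\le C\tau^{k-1/2}$.

\emph{Part (b).}
Let $F_1$ be the last term of \eqref{eq:force} and $F_0$ the sum of the other two. Since $U$ is bounded in $H^2\subset L^\infty\cap W^{1,3}$, we have $\nm{Ay}\le C\nm y_1$. Hence $\tn{F_0}_0\le C\tau^k$ by (a). By \eqref{eq:conv},
\[
 \tau^{-1/2}\tn{F_1}_{-1}\le C\tau^{-1/2}\,\tau^{k-1/2}\,\tau^k\le C\tau^k .
\]
Proposition~\ref{prop:lin}(b) and \eqref{eq:defect} give the claim.

\emph{Part (c).}
By induction and elliptic regularity, all velocities lie in $H^2$ and all pressures in $H^1$. By \eqref{eq:boot},
\[
 \nm{\cN(y)}\le\nm y_{L^\infty}\nm y_1\le C\tau^{1/4}\nm y_2 .
\]
Thus $\tn F_0\le C\tau^k+C\tau^{1/4}\tn{\bar u}_2$. Apply Proposition~\ref{prop:lin}(c) and absorb the last term, decreasing $\tau_0$ if necessary.
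\end{proof}

\section{The estimate at a fixed frequency}\label{app:freq}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Write $R\coloneqq1-E$ and $g\coloneqq\dv u$, and abbreviate
\[
 Y\coloneqq\nm u_{V_s},\qquad \Phi\coloneqq\nm F_{V_s'},\qquad H\coloneqq\nm h_{M_s'},\qquad X\coloneqq Y+\Phi .
\]
The first equation of \eqref{eq:freq} gives $|(q,\dv v)|\le X\nm v_{V_s}$ for all $v\in V$. By Lemma~\ref{lem:bog}, every $g'\in M$ equals $\dv v$ for some $v$ with $\nm v_{V_s}\le\kappa\nm{g'}_{M_s}$. Hence $\nm q_{M_s'}\le\kappa X$, which is the second claim.

Set $a\coloneqq s\nm u^2+\nu\nm{\nabla u}^2$ and $c\coloneqq s|g|_*^2+\nu\nm g^2$. Testing the two equations with $u$ and $g$ gives
\begin{equation}\label{eq:test}
 a-(q,g)=\langle F,u\rangle,\qquad R(q,g)+Ec=(h,g).
\end{equation}
Let $\theta\coloneqq\arg s$.

\emph{Case 1: $|R|\le\eps$.}
Since $|\theta|\le2\pi/3$,
\[
 |a|\ge\operatorname{Re}(e^{-i\theta/2}a)=\cos(\theta/2)\,Y^2\ge\tfrac12Y^2 .
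\]
In the same way, $|c|\ge\frac12\nm g_{M_s}^2$. As $|E|\ge1/2$, the second identity in \eqref{eq:test} gives $\nm g_{M_s}\le4(\eps\kappa X+H)$. The first identity and $4\eps\kappa^2=1/4$ then give
\[
 \tfrac12Y^2\le\Phi Y+\kappa X\nm g_{M_s}\le\Phi Y+\tfrac14X^2+4\kappa XH .
\]
Adding $\Phi Y+\frac12\Phi^2$ to both sides yields
\[
 \tfrac12X^2\le2\Phi X+\tfrac14X^2+4\kappa XH .
\]
Therefore $Y\le X\le8\Phi+16\kappa H\le96\eps^{-2}(\Phi+H)$.

\emph{Case 2: $|R|>\eps$.}
Let $\varphi\coloneqq\arg R$. The hypothesis $|1-R|^2\le1+\eps^2/2$ gives
\[
 2\operatorname{Re}R\ge|R|^2-\eps^2/2\ge|R|^2/2 .
\]
Hence $\cos\varphi\ge\eps/4$, so $|\varphi|\le\pi/2-\eps/4$ and $|\varphi|+|\theta|\le\pi-\eps/8$.

Multiply the first identity in \eqref{eq:test} by $R$ and add the second. This gives
\begin{equation}\label{eq:four}
 R(a-c)+c=R\langle F,u\rangle+(h,g).
\end{equation}
The left side is the sum of the four terms
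\[
 Rs\bigl(\nm u^2-|g|_*^2\bigr),\qquad R\nu\bigl(\nm{\nabla u}^2-\nm g^2\bigr),\qquad s|g|_*^2,\qquad\nu\nm g^2 .
\]
By \eqref{eq:div}, they are nonnegative multiples of $e^{i(\varphi+\theta)}$, $e^{i\varphi}$, $e^{i\theta}$ and $1$. Their moduli sum to at least $\min\{|R|,1\}Y^2\ge\eps Y^2$.

After multiplication by $e^{-i(\varphi+\theta)/2}$, each nonzero term has an argument of the form $(\pm\varphi\pm\theta)/2$. Such an argument is at most $\pi/2-\eps/16$ in modulus. Taking real parts gives
\[
 |R(a-c)+c|\ge\sin(\eps/16)\,\eps Y^2\ge\frac{\eps^2}{32}Y^2 .
\]
On the other hand, $|R|\le3$, and $\nm g_{M_s}\le Y$ by \eqref{eq:div}. The right side of \eqref{eq:four} is thus at most $(3\Phi+H)Y$ in modulus. Hence $Y\le32\eps^{-2}(3\Phi+H)$.
\end{proof}

\section{Filter estimates}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
For $0<r<1$ and $x\in\mathbb C$,
\[
 |1-rx|^2-r|1-x|^2=(1-r)(1-r|x|^2).
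\]
Consequently, if $|x|\le r^{-1/2}$, then $1-rx\ne0$ and
\begin{equation}\label{eq:mobius}
 \Bigl|\frac{1-x}{1-rx}\Bigr|\le r^{-1/2}.
\end{equation}

\emph{The predictor.}
Let $|z|\le1$. With $(r,x)=(\rho,z)$, \eqref{eq:mobius} gives $|\delta|\le\rho^{-1/2}$. Hence $|\delta|^j\le\sigma^{-1/2}$ for $0\le j\le k$. We can therefore apply \eqref{eq:mobius} again, with $(r,x)=(\sigma,\delta^k)$, and obtain
\[
 |\sE|^2\le\sigma^{-1}=e^{\eps^2/4}\le1+\eps^2/2 .
\]
The same step shows that $\zeta=(1-\rho z)^k(1-\sigma\delta^k)\ne0$. Clearly $\beta\ne0$ as well. The formula for $\zeta-\xi$ follows from the definitions.

\emph{Size and argument of the derivative.}
Since $1-\rho^i\le i(1-\rho)$, we have $0\le b_j\le(1-\rho)/2\le\eps^2/(8k)$ for $j\ge1$. Hence $\sB=(1-z)(1+\eta)$, where
\[
 |\eta|=\Bigl|\sum_{j=1}^{k-1}b_j\delta^j\Bigr|\le\frac{\eps^2}8\sigma^{-1/2}\le\frac{\eps^2}4 .
\]
This gives both bounds on $|\sB|$. Moreover $|\arg(1-z)|\le\pi/2$, and $|\arg(1+\eta)|\le\arcsin(\eps^2/4)\le\eps/8$ because $\eps\le1/16$.

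\emph{Order of the derivative.}
Inverting the definition of $\delta$ gives
\[
 z=\frac{1-\delta}{1-\rho\delta},\qquad 1-z=\frac{(1-\rho)\delta}{1-\rho\delta}.
\]
Near $z=1$ we therefore have $-\log z=\sum_{j\ge1}(1-\rho^j)\delta^j/j$. With $a_j\coloneqq\frac1j\sum_{i=0}^{j-1}\rho^i$, it follows that
\[
 \frac{-\log z}{1-z}=(1-\rho\delta)\sum_{j\ge1}a_j\delta^{j-1}=1+\sum_{j\ge1}(a_{j+1}-\rho a_j)\delta^j .
\]
Since $(j+1)a_{j+1}=1+j\rho a_j$, the coefficient of $\delta^j$ is $(1-\rho a_j)/(j+1)=b_j$. Thus
\[
 -\log z-\sB(z)=(1-z)\sum_{j\ge k}b_j\delta^j=O\bigl((1-z)^{k+1}\bigr).\qedhere
\]
\end{proof}

\section{Dependence on the domain}\label{app:nec}

The proof uses the classical Cosserat eigenfunction of an ellipse.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $\Omega=\{x_1^2/L^2+x_2^2<1\}$ and $\mu\coloneqq1/(1+L^2)$. The field
\[
 v\coloneqq\frac{1-x_1^2/L^2-x_2^2}{2\nu(1+L^{-2})}\,\nabla x_1\in V
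\]
satisfies $-\nu\Delta v=\nabla x_1$ and $\nu\dv v=-\mu x_1$. Take $f^{(0)}=\nabla x_1$ and $f^{(n)}=0$ for $n\ge1$.

Suppose the stated bound holds. For each fixed $n$, the $n$th iterate of \eqref{eq:rest} depends continuously on $1/\tau\in[0,\infty)$. The bound therefore passes to the limit $1/\tau=0$, in which $w=0$. The limiting solution has the form $u^{(n)}=a_nv$, $q^{(n)}=q_nx_1$, $p^{(n)}=p_nx_1$. The generating functions of the scalar coefficients satisfy
\[
 \tilde a+\tilde q=1,\qquad\tilde p=\tilde q+\mu\tilde a,\qquad\tilde q=\sE\tilde p .
\]
Hence
\[
 \tilde a=\frac{1-\sE}{1-(1-\mu)\sE}.
\]
The bound gives $\sum_na_n^2<\infty$, so $\tilde a$ has no pole in the open unit disc.

Let $r\ge3$ be the order of the zero of $1-\sE$ at $1$. Near that point, $1-\sE(z)=c\,\psi(z)^r$, where $c\ne0$ and $\psi(z)=(1-z)(1+O(1-z))$ is locally invertible. Choose $\vartheta$ with $|\vartheta|\le\pi/r\le\pi/3$ and $ce^{ir\vartheta}<0$. For small $t>0$, the point
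\[
 z_t\coloneqq\psi^{-1}(te^{i\vartheta})=1-te^{i\vartheta}+O(t^2)
\]
lies in the open unit disc, and $1-\sE(z_t)=-|c|t^r$. For every sufficiently large $L$ we can choose such a $t$ with $|c|t^r=\mu/(1-\mu)$. Then $\sE(z_t)=1/(1-\mu)$, so $z_t$ is a pole of $\tilde a$. This is a contradiction.
\end{proof}

\end{document}
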